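# The Cost of Scheduling to Learn in an Unsupervised Online Streaming Model Is $\Theta(M^{3/4}\sqrt{\log M})$

Claude

*Autonomous unpublished manuscript*

## Abstract

The streaming model of Vaze and Rathod is considered, in which samples arriving over $T$ slots compete for $M$ classifiers of unknown competence, and each sample earns its weighted accuracy minus its delay. We ask how small the learning term in a competitive guarantee can be made. Let $N=M^{3/4}\sqrt{\log M}$, and let at most $\eta$ samples arrive per slot. We show that until $T$ is of order $N$, every randomized online algorithm has competitive ratio $O(\log\log\eta/\log\eta)$. This holds on inputs where ratio $1$ is attainable with known competences. Conversely, every ratio below the best one attainable with known competences is attainable without them, at an additive loss of $O(N)$ that depends neither on $T$ nor on any gap parameter. Both bounds rest on a statistical fact: estimating the total strength of a better-than-random crowd, with no ground truth, takes $\Theta(N)$ samples.

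## 1 Introduction

In the model of Dawid and Skene [1], true labels are inferred from the answers of unreliable classifiers whose error rates are themselves unknown. Vaze and Rathod [2] added congestion to this model. Samples arrive over time, a classifier handles one sample per slot, and a scheduler decides how many labels each sample is worth.

They propose to estimate all confusion matrices and then match greedily, and they state a competitive ratio of $\frac12-O(\log T/T)$. The second term hides the dependence on the crowd. Their analysis needs each competence to a precision of order $\Delta2^{-M}$, where $\Delta$ is a minimum gap between incremental utilities. This calls for a learning phase of order $4^M\Delta^{-2}\log T$ slots.

In this paper, we determine how much learning is really needed. One might expect very little, since classifiers can be assigned at random and only a constant ratio is sought. However, the scheduler must know how strong the crowd is as a whole. A weak crowd should be concentrated on the few heaviest samples, while a strong crowd should be spread over many. Finding out which case holds takes order $M^{3/4}\sqrt{\log M}$ slots, and no other part of the problem takes longer.

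### 1.1 Related Work

Earlier work on congested labeling systems [3, 4] studies the largest stable rate of stochastic arrivals. The per-sample utility and adversarial arrivals considered here are from [2], whose accuracy function comes from the error bounds of Berend and Kontorovich [5]. We know of no earlier lower bound on the learning term in this model. Estimation of individual competences is studied in [6, 7]. In contrast, we estimate only sums over groups of classifiers.

The closest work in technique is that of Arias-Castro and Verzelen [8] on detecting a dense subgraph. When the background edge density is unknown, their optimal test switches from a scan to a degree-variance statistic once the subgraph size reaches the $3/4$ power of the graph size. We borrow from them the idea of matching first moments in the lower bound, and the use of two such statistics in the upper bound. Our observations are mixtures over hidden labels, so the likelihood calculation is different. We must also control the sets chosen by a scheduler, and handle arbitrary competence vectors.

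In supervised regression, Dicker [9] and Kong and Valiant [10] showed that the strength of a signal can be estimated before the signal itself. Our auxiliary algorithm for known competences adapts the price-raising auction of Dobzinski, Nisan and Schapira [11]. Value-minus-delay objectives for a single queue are studied in [12, 13].

### 1.2 Our contributions

- We show that no algorithm has competitive ratio better than $O(\log\log\eta/\log\eta)$ until $T$ is of order $N$. Thus, for a large enough constant $\eta$, any guarantee of the form $\frac12\mathsf{OPT}-B$ needs $B=\Omega(\min\{T,N\})$.

- Next, we convert any algorithm for known competences into one for unknown competences. The ratio drops by an arbitrarily small amount, and the additive loss is $O(N)$. This removes the factors $4^M$, $\Delta^{-2}$ and $\log T$.

- The ratio $\frac12$ stated in [2] for the greedy algorithm does not hold in general (Remark 10), so we do not use it. We prove a ratio of $\frac14$ for a different algorithm.

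- Together, these results give a threshold for weights in $[1/\eta,1]$. The optimal ratio is $\Theta(\log\log\eta/\log\eta)$ for $T\ll N$, and it tends to $1$ for $T\gg N$.

## 2 System Model

We follow [2]. In each slot $t\le T$, between $1$ and $\eta$ samples arrive. Sample $s$ has an arrival slot $a_s$, a weight $w_s\in(0,w_{\max}]$, and a hidden true label in $\{\pm1\}$. The input $\mathcal I$ is fixed in advance and revealed online.

Classifier $m\in[M]$ reports the true label with probability $p_m\in(\frac12,1-\rho)$, independently across classifiers and samples. The parameters $\eta,w_{\max},\rho$ are constants. All logarithms are natural. Let
$$\mu_m=2p_m-1,\qquad \mathsf{err}_m=\left(p_m-\tfrac12\right)\log\frac{p_m}{1-p_m}=\mu_m\operatorname{artanh}\mu_m\ \ge\ \mu_m^2 .$$
For $S\subseteq[M]$, let
$$\mathsf{err}_S=\sum_{m\in S}\mathsf{err}_m,\qquad V_S=\sum_{m\in S}\mu_m^2,\qquad \mathrm{acc}(S)=1-e^{-\mathsf{err}_S}.$$
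We call $\mathsf{err}_S$ the *strength* of $S$, and write $E=\mathsf{err}_{[M]}$ and $V=V_{[M]}$.

**Definition 1.** A *block* is a classifier–slot pair $(m,t)$. A schedule gives disjoint sets of blocks to the samples. The set $R$ given to $s$ uses each classifier at most once, and no slot before $a_s$. Its utility is
$$u_s(R)=w_s\,\mathrm{acc}(R)-d_s(R).$$
Here $\mathrm{acc}(R)$ is the accuracy of the classifiers in $R$, $d_s(R)$ is the last slot in $R$ minus $a_s$, and $d_s(\emptyset)=0$. The total utility of an algorithm is $\mathcal U$, and the largest total utility of any schedule is $\mathsf{OPT}$.

**Remark 2.** In [2], this utility is also replaced by its running maximum as blocks are added. Our results cover that convention too. It leaves $\mathsf{OPT}$ unchanged and can only help our algorithms. Our lower bounds use weights at most $1$, for which late labels are useless under either convention.

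We consider crowds with $V\ge6$.

**Remark 3.** This condition excludes unidentifiable crowds, such as one expert among nearly random guessers. The appendix of [2] imports from [6] the stronger condition $E=\Omega(\log T)$. When $E/\eta\to\infty$, however, Proposition 5 shows that assigning classifiers at random is already asymptotically optimal. Scheduling therefore matters only for bounded $E$, which is where our hard instances lie.

**Definition 4.** For a target ratio $r\in(0,1]$, the minimax regret is
$$\mathrm{Regret}_r(M,T)=\inf_{\mathsf{alg}}\ \sup_{p:\,V\ge6,\ \mathcal I}\ \big(r\cdot\mathsf{OPT}-\mathbb E\,\mathcal U\big).$$
The infimum is over randomized online algorithms that know $M,T,\eta,w_{\max},\rho$ and see the labels they obtain.

Throughout, let
$$N=M^{3/4}\sqrt{\log M},\qquad L=M^{3/4}/\sqrt{\log M}.$$
Note that $NL=M^{3/2}$, $N=L\log M$ and $L\ge\sqrt M$.

We next record some preliminaries. Let $\Psi=\sum_m(1-e^{-\mathsf{err}_m})$.

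**Proposition 5.** The function $\mathrm{acc}$ is monotone, submodular and $1$-Lipschitz in the strength. Moreover, $\Psi\ge V/2$. If each classifier joins $S$ independently with probability $x$, then $\mathbb E\,\mathrm{acc}(S)\ge1-e^{-x\Psi}$.

**Proof:** The function $1-e^{-z}$ is increasing, concave and $1$-Lipschitz on $z\ge0$, and it is at least $z/2$ on $[0,1]$. Finally, $\mathbb Ee^{-\mathsf{err}_S}=\prod_m\big(1-x(1-e^{-\mathsf{err}_m})\big)\le e^{-x\Psi}$. $\Box$

## 3 Lower Bound

The sum $\sum_m\mu_m$ is comparatively easy to estimate from the margins of the votes. We therefore use crowds that share this sum but have very different values of $V$.

**Definition 6.** Let $\ell\in[L/2,L]$ and $v\ge1$ be such that $k=\ell/v$ is an integer. The *planted crowd* $\mathcal C(\ell,v)$ picks a uniformly random $k$-subset $K\subseteq[M]$. It sets $\mu_m=v/\sqrt\ell$ on $K$ and $\mu_m=0$ elsewhere. True labels are independent and uniform.

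Thus $\sum_m\mu_m=\sqrt\ell$ and $V=v$. The zero entries will be made positive at the end of the argument.

The next lemma says that the labels reveal neither $v$ nor the location of $K$. A sample is *fully labeled* if all $M$ classifiers have labeled it.

**Lemma 7.** There is a distribution $\mathbb Q$ on $(\{\pm1\}^M)^n$, depending only on $M,\ell,n$, with the following property. For every $v\ge1$ and $\delta>0$ there is $\kappa>0$ such that, for all large $M$ and all $n\le\kappa N$:

1. The law of $n$ fully labeled samples from $\mathcal C(\ell,v)$ is within total variation distance $\delta$ of $\mathbb Q$.
2. Every set $S\subseteq[M]$ computed from these labels, possibly with independent randomness, satisfies
$$\mathbb E\,\frac{|K\cap S|}{k}\le\mathbb E_{\mathbb Q}\frac{|S|}{M}+\delta .$$

Consequently, a scheduler divides the crowd in essentially the same proportions whatever $v$ is. We choose weights for which no single division suits all $v$.

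**Theorem 8.** Let $J\ge5$ be an integer and $\eta\ge2(2J+2)^J$. There is $\kappa>0$ such that the following hold for all large $M$.

1. If $T\le\kappa N$, then every online algorithm has $\mathbb E\,\mathcal U<\frac5J\mathsf{OPT}$ for some input and some crowd with $V\ge6$.
2. For every $T$ and every $r\ge5/J$, $\mathrm{Regret}_r(M,T)=\Omega(\min\{T,N\})$.

Moreover, there is an absolute constant $r_0<1$ such that the regret bound holds for every $\eta\ge2$ when $r\ge r_0$.

The largest admissible $J$ is $(1+o(1))\log\eta/\log\log\eta$. The choice $J=10$ covers $r=\frac12$.

## 4 Algorithms

### 4.1 Genie Setting

**Definition 9.** A *genie algorithm* is an online algorithm that is given the strengths and does not look at labels, which do not affect the utility. Let $r^*=r^*(\eta,w_{\max})$ be the supremum of the ratios that a genie algorithm can guarantee over all $M$, all $T$, all nonnegative strengths and all inputs.

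**Remark 10.** The analysis of the greedy algorithm in [2] treats the delay as linear in the set of blocks. It is a maximum, however. A second label in a late slot adds no delay, so the utility is not submodular.

For a counterexample, let $\mu_m^2=6/M$ and $w=1/\mathsf{err}_1\sim M/6$. Every $\eta$ slots, send a burst of $\eta$ samples of weight $w$. In the other slots, send one sample of negligible weight. A single label is worth less than $1$, so greedy never labels a sample after its arrival slot, and it earns at most $wE=M$ per burst. Giving the whole crowd to one sample per slot earns at least $\eta\big((1-e^{-6})w-\eta\big)$ per burst. For large $M$, the ratio of greedy is therefore below $7/\eta$.

We use the following algorithm instead.

> **Algorithm 1: Priced Reservations**
>
> 1. Give every block the price $\pi_{m,t}=0$.
> 2. When $s$ arrives, choose a possibly empty set $R_s$, with distinct classifiers and slots in $[a_s,T]$, that maximizes $w_s\mathrm{acc}(R)-2d_s(R)-\pi(R)$. Here $\pi(R)$ is the total price of $R$.
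> 3. Transfer these blocks to $s$ from their previous owners. Order them arbitrarily, and reset the price of each to its increment to $w_s\mathrm{acc}$ in that order.
> 4. After all arrivals of slot $t$ are processed, each block $(m,t)$ labels its owner, if it has one.

**Theorem 11.** Algorithm 1 is $\frac14$-competitive, so $r^*\ge\frac14$. If $w_{\max}\le1$, then $r^*=1$.

### 4.2 Algorithm without Learning

The ratio in Theorem 8 has the right order for the weights used there.

**Proposition 12.** Let $w_{\max}\le1$, and let $J$ be an integer with $J^J\ge\eta$. An algorithm that ignores both labels and competences has ratio at least $1/(2J)$.

**Proof:** Pad the arrivals of each slot to $J^J$ samples using zero weights. Let $W(i)$ be the total weight of the $i$ heaviest. Each classifier independently picks a uniform $j\in\{0,\dots,J-1\}$ and labels a uniformly chosen one of the $J^j$ heaviest samples.

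Let $k=\min\{\lceil\Psi\rceil,\eta\}$. Since $\Psi\ge3$, we have $\Psi\ge3k/4$. An optimal schedule uses no late labels. Its accuracies in this slot are each at most $1$ and sum to at most $\Psi$, so it earns at most $W(k)$.

Choose $j\le J-1$ with $J^j\le k\le J^{j+1}$. By Proposition 5, each of the $J^j$ heaviest samples has expected accuracy at least $1-\exp(-\frac34kJ^{-j-1})\ge\frac12kJ^{-j-1}$. The claim follows from $W(J^j)\ge J^jW(k)/k$. $\Box$

### 4.3 Algorithm with Learning

The first ingredient is a converse to Lemma 7.

**Lemma 13.** For every $\epsilon>0$ there is $C_\epsilon$ with the following property. For every $\mu\in[0,1]^M$ with $V\ge6$ and every fixed $S\subseteq[M]$, an estimator $\hat V_S\ge0$ based on $\lceil C_\epsilon N\rceil$ fully labeled samples satisfies
$$\mathbb P\big(|\hat V_S-V_S|>\epsilon V\big)\le\epsilon .$$

Lemma 7 with $v=6$ and $v=30$ shows that $\Omega(N)$ samples are needed even to estimate $V$ within a factor of $2$ with probability $2/3$.

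The second ingredient is that a constant number of such estimates suffice. Given a partition of $[M]$ into groups, let $\mathsf{OPT}_{\rm grp}$ be the optimum when each group acts as a single classifier. Let $\zeta$ be the sum of $\mathsf{err}_m\mathsf{err}_{m'}$ over pairs $m<m'$ that share a group.

**Lemma 14.** For every input, every partition and every integer $H\ge1$,
$$\mathsf{OPT}_{\rm grp}\ge\mathsf{OPT}-\Big(\frac{2E}{H}+\frac{2H^2\zeta}{E}\Big)\sum_sw_s .$$

> **Algorithm 2: Scheduling with Group Learning**
>
> The parameters are $H,\epsilon,\bar V$ and a genie algorithm $\mathsf G$.
>
> *Phase I (learning).* Place each classifier independently and uniformly in one of $H^3$ groups $S_i$. For $T_L=\lceil C_\epsilon N\rceil$ slots, fully label one new sample per slot and discard the others. Compute $\hat V=\hat V_{[M]}$ and all $\hat V_{S_i}$.
>
> *Phase II (matching).* If $\hat V\ge2\bar V$, then in every slot each classifier independently labels a uniformly random new arrival. Otherwise, run $\mathsf G$ with the groups as classifiers, declaring the strength of $S_i$ to be $F(\hat V_{S_i})$.

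Here $F(x)=\sqrt x\operatorname{artanh}\sqrt x$ on $[0,(1-2\rho)^2]$, continued along its tangent beyond that interval.

**Theorem 15.** For every $r<r^*$, the parameters of Algorithm 2 can be chosen so that $\mathbb E\,\mathcal U\ge r\cdot\mathsf{OPT}-O(N)$ for every $T$, every input and every crowd with $V\ge6$. The implied constant depends only on $r,\eta,w_{\max},\rho$.

We can now state the **main theorem**.

**Theorem 16.**

1. Let $\eta\ge2(2J+2)^J$ and $5/J\le r<r^*$. For all large $M$ and all $T$,
$$\mathrm{Regret}_r(M,T)=\Theta\Big(\min\big\{T,\ M^{3/4}\sqrt{\log M}\big\}\Big).$$
2. Let $\eta$ be a large constant, let the weights lie in $[1/\eta,1]$, and let $M\to\infty$. The optimal competitive ratio is $\Theta(\log\log\eta/\log\eta)$ if $T/N\to0$, and it tends to $1$ if $T/N\to\infty$.

The range of $r$ in part 1 is nonempty for every $w_{\max}$ once $J\ge21$. It contains $\frac12$ when $w_{\max}\le1$ and $J\ge10$.

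## 5 Conclusions

In this paper, we have determined how far the learning term of [2] can be improved. Its dependence on the horizon and on the gap can be removed. Its dependence on the number of classifiers can be reduced from exponential to $M^{3/4}\sqrt{\log M}$, and no further.

The results are asymptotic, with large constants, and one branch of our estimator takes exponential time. As in [2], accuracy is evaluated with the true competences, so our upper bound concerns scheduling and not the learning of voting weights. We have not determined $r^*$ for $w_{\max}>1$. In that range, the lower bound at $r=\frac12$ still holds, while the matching upper bound is proved only for $r<r^*$.

## 6 Appendix

### 6.1 Proof of Lemma 7

Implied constants depend only on $v$. Let $\sigma=v/\sqrt\ell$ and $\gamma=\ell/M$. Both tend to $0$, and
$$\gamma\sigma^2=v^2/M,\qquad 1/M\le4\gamma^2 .$$
For $x\in\{\pm1\}^M$, put $Z=M^{-1/2}\sum_mx_m$ and $\Phi=(Z^2-1)/2$. Densities are taken with respect to the uniform law $U$. Since $\mathbb E_U\Phi=0$ and $\Phi\ge-\frac12$, the function $q=1+\gamma\Phi$ is a positive density. Let $\mathbb Q$ be its $n$-fold product.

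Given $K$, the labels of one sample have density
$$f_K(x)=\frac12\sum_{y=\pm1}\prod_m(1+y\mu_mx_m).$$

**Step 1: one sample.** Let $K,K'$ be $k$-sets with vectors $\mu,\mu'$, and let $\omega=\langle\mu,\mu'\rangle\ge0$. We claim that
$$\mathbb E_U\frac{f_Kf_{K'}}q\le\exp\Big(\frac{\omega^2-\gamma^2}2+O(\gamma^3)\Big).\tag{1}$$

For signs $y,y'$, write
$$(1+y\mu_mx_m)(1+y'\mu'_mx_m)=(1+yy'\mu_m\mu_m')(1+c_mx_m),\qquad c_m=\frac{y\mu_m+y'\mu_m'}{1+yy'\mu_m\mu'_m}.$$
Let $\mathbb E_c$ refer to independent signs with means $c_m$. Then
$$\mathbb E_U\frac{f_Kf_{K'}}q\le\frac14\sum_{y,y'}e^{yy'\omega}\,\mathbb E_c\frac1q .\tag{2}$$

Since $\mu_m,\mu_m'\in\{0,\sigma\}$, we have $|c_m|\le\mu_m+\mu'_m$. Hence $\|c\|^2\le4v$, and $z=\mathbb E_cZ$ satisfies $z^2\le4\gamma$. If $y=y'$, then also $|z|\ge2\sqrt\gamma/(1+\sigma^2)$. As $\mathbb E_c\Phi=(z^2-\|c\|^2/M)/2$, we get
$$\mathbb E_c\Phi\ge2\gamma\,\mathbf 1_{y=y'}-O(1/M).$$

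The variable $Z-z$ has variance $1-\|c\|^2/M$, third moment $O(M^{-1/2})$, and fourth moment at most $3+O(1/M)$. Thus $\mathbb E_cZ^4\le3+O(\gamma)$, and $\mathbb E_c\Phi^2\le\frac12+O(\gamma)$.

For $u\ge-\gamma/2$,
$$\frac1{1+u}=1-u+u^2-\frac{u^3}{1+u}\le1-u+u^2+\frac{\gamma^3}4 .$$
Taking $u=\gamma\Phi$ gives $\mathbb E_c[1/q]\le1-\frac12\gamma^2-yy'\gamma^2+O(\gamma^3)$. So the right side of (2) is at most
$$\big(1-\tfrac12\gamma^2+O(\gamma^3)\big)\cosh\omega-\gamma^2\sinh\omega .$$
Now (1) follows from $\sinh\omega\ge0$ and $\cosh\omega\le e^{\omega^2/2}$.

**Step 2: averaging over the planted sets.** Let $K,K'$ be independent. Put $h=k^2/M$ and $D=|K\cap K'|-h$, so that $\omega=\gamma+\sigma^2D$. Let $\Lambda_K$ be the likelihood ratio of the $n$ samples, given $K$, with respect to $\mathbb Q$. Since $n\gamma^3\le\kappa/\log M$, (1) gives
$$\mathbb E_{\mathbb Q}[\Lambda_K\Lambda_{K'}]\le\Gamma:=\exp\big(n\gamma\sigma^2D+\tfrac12n\sigma^4D^2+O(\kappa)\big).$$
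We claim that, for small $\kappa$,
$$\mathbb E\,\Gamma^2\le1+O(\kappa).\tag{3}$$
By Cauchy–Schwarz, it suffices to bound $\mathbb Ee^{\tau D}$ and $\mathbb Ee^{\lambda D^2}$ by $1+O(\kappa)$, where $\tau=4nv^2/M$ and $\lambda=2nv^2/k^2$.

A convex function of a sum sampled without replacement has expectation at most that under sampling with replacement [14, Theorem 4]. Hence $\mathbb ED^2\le h$, and
$$\mathbb Ee^{tD}\le\exp\big(h(e^t-1-t)\big)\quad\text{for all real }t.\tag{4}$$
For large $M$ we have $\tau\le1$. Therefore
$$\log\mathbb Ee^{\tau D}\le h\tau^2=16v^2n^2\ell^2/M^3\le16v^2\kappa^2 .$$

For the second expectation, let $\psi(u)=(1+u)\log(1+u)-u$. Chernoff's method and (4) give
$$\mathbb P(D\ge d)\le e^{-h\psi(d/h)},\qquad\mathbb P(D\le-d)\le e^{-d^2/(2h)} .$$
The function $\psi(u)/u^2=\int_0^1\frac{1-t}{1+tu}\,dt$ is decreasing, and $M/k\ge M^{1/4}$. So, for $0<d\le k$ and large $M$,
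$$h\psi(d/h)\ge\frac{d^2}{k^2}\,h\psi(k/h)\ge\frac{d^2}{k}\Big(\log\frac Mk-1\Big)\ge\beta d^2,\qquad\beta:=\frac{\log M}{5k}.$$
Also $D\le k$ and $1/(2h)\ge\beta$. Hence $\mathbb P(|D|\ge d)\le2e^{-\beta d^2}$ for all $d>0$. Since $\lambda/\beta\le20v^3\kappa$, integrating this tail yields
$$\mathbb Ee^{\lambda D^2}\le1+\frac{2\lambda}{\beta-\lambda}=1+O(\kappa).$$
This proves (3).

The $\chi^2$-divergence of the law of the labels from $\mathbb Q$ is at most $\mathbb E\Gamma-1=O(\kappa)$. The total variation distance is therefore $O(\sqrt\kappa)$, which proves part 1.

**Step 3: the planted set cannot be located.** Define the random vector
$$\xi=\mathbb E_K\big[\Lambda_K\big(\mathbf 1_K-\tfrac kM\mathbf 1\big)\big].$$
The inner product of $\mathbf 1_K-\frac kM\mathbf 1$ and $\mathbf 1_{K'}-\frac kM\mathbf 1$ equals $D$. By (3) and Cauchy–Schwarz,
$$\mathbb E_{\mathbb Q}\|\xi\|^2\le\mathbb E[|D|\Gamma]=O(\sqrt h).$$
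For any set $S$ computed from the labels, it follows that
$$\mathbb E\Big[\frac{|K\cap S|}k-\frac{|S|}M\Big]=\frac1k\,\mathbb E_{\mathbb Q}\langle\xi,\mathbf 1_S\rangle=O\Big(\frac{\sqrt M\,h^{1/4}}k\Big)=O\Big(\frac{M^{1/4}}{\sqrt k}\Big)=o(1).$$
Finally, the total variation bound gives $\mathbb E|S|/M\le\mathbb E_{\mathbb Q}|S|/M+O(\sqrt\kappa)$. This proves part 2. $\Box$

### 6.2 Proof of Theorem 8

Let $b=2J+2$ and $w_0=\min\{1,w_{\max}\}$. Choose a multiple $\ell$ of $b^{2J}$ in $[L/2,L]$. For $j\in[J]$, let *crowd $j$* be $\mathcal C(\ell,b^j)$. Choose $\kappa$ so that Lemma 7 holds for all these crowds with $\delta=1/(40J)$ and $n\le\eta\kappa N$. Let $T_0=\min\{T,\lfloor\kappa N\rfloor\}$.

**The input.** In each slot $t\le T_0$ and for each level $i\in[J]$, send $b^i$ samples of weight $w_02^{-i}$. This is at most $2b^J\le\eta$ samples per slot. Level $i$ has total weight $W_i=w_0(J+1)^i$. In each later slot, send one sample of negligible weight.

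**The optimum.** For crowd $j$, split $K$ into $b^j$ equal parts. Each part has strength at least $1$. Giving one part to each new level-$j$ sample shows that, for every $K$,
$$\mathsf{OPT}\ge(1-1/e)\,T_0W_j.\tag{5}$$

**An online algorithm.** Since the weights are at most $1$, a sample earns at most its weight times the accuracy obtained in its arrival slot. For $t\le T_0$, let $S_{t,i}$ be the set of classifiers given in slot $t$ to new level-$i$ samples. These sets are disjoint for fixed $t$. They are functions of the algorithm's randomness and the full labels of at most $\eta T_0$ samples. Put
$$x_i=\frac1{T_0}\sum_{t\le T_0}\mathbb E_{\mathbb Q}\frac{|S_{t,i}|}M .$$
These numbers do not depend on $j$, and $\sum_ix_i\le1$.

Consider crowd $j$. In one slot, the levels below $j$ earn at most $\sum_{i<j}W_i\le W_j/J$. A level $i\ge j$ earns at most
$$w_02^{-i}\,\mathsf{err}_{S_{t,i}}=(1+o(1))\,2^{j-i}\,W_j\frac{|K\cap S_{t,i}|}{|K|}.$$
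Lemma 7 therefore gives
$$\frac{\mathbb E\,\mathcal U}{T_0W_j}\le\frac1J+\sum_{i\ge j}2^{j-i}x_i+2\delta+o(1).$$
The average of the right side over $j$ is at most $3/J+2\delta+o(1)<3.1/J$. Hence, for some $j$ and some fixed choice of $K$ and the true labels,
$$\mathbb E\,\mathcal U<3.1\,T_0W_j/J.\tag{6}$$

On a fixed input, $\mathbb E\,\mathcal U$ is continuous in $p$. We may thus raise the zero entries of $\mu$ slightly while keeping (5) and (6). For large $M$, the resulting crowd has $\frac12<p_m<1-\rho$ and $V\ge6$.

Since $5(1-1/e)>3.16$, (5) and (6) prove part 1. For $r\ge5/J$, they give
$$r\cdot\mathsf{OPT}-\mathbb E\,\mathcal U\ge0.06\,T_0W_j/J\ge0.06\,w_0T_0,$$
which proves part 2.

**Two arrivals per slot.** Use weights $w_0$ and $w_0/e$, and the crowds $\mathcal C(\ell,v)$ with $v\in\{6,12\}$ and $\ell$ a multiple of $12$. Let
$$\phi_v(x)=1-e^{-vx}+e^{-1}\big(1-e^{-v(1-x)}\big).$$
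Up to slot $T_0$, the optimum earns at least $w_0(\max_{[0,1]}\phi_v-o(1))$ per slot. By Jensen's inequality and Lemma 7, the algorithm earns at most $w_0(\phi_v(x_t)+O(\delta)+o(1))$ in expectation in slot $t$. Here $x_t$ is the expected fraction of classifiers given to the heavier sample under $\mathbb Q$.

The unique maximizer of $\phi_v$ is $\frac12+\frac1{2v}$. Hence $\max(\phi_6+\phi_{12})<\max\phi_6+\max\phi_{12}$. For a small absolute $\delta$ and the corresponding $\kappa$, the algorithm thus loses a constant fraction of $\mathsf{OPT}$ on one of the two crowds. We conclude as before. $\Box$

### 6.3 Proof of Theorem 11

If $w_{\max}\le1$, late labels are useless. Optimizing each slot separately is then optimal, and $r^*=1$.

In general, let $\alpha_s\ge0$ be the maximum in step 2 of Algorithm 1, and let $d_s=d_s(R_s)$.

Prices never decrease. Indeed, removing a block from $R_s$ does not increase the delay. By optimality of $R_s$, the old price of that block is at most the resulting drop in $w_s\mathrm{acc}$. By submodularity, this drop is at most the new price.

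Sample $s$ raises the total price by $\alpha_s+2d_s$, so the final total is $P=\sum_s(\alpha_s+2d_s)$. By submodularity again, the weighted accuracy of the blocks that $s$ retains is at least their total price. Its delay is at most $d_s$. Therefore
$$\mathcal U\ge P-\sum_sd_s=\sum_s(\alpha_s+d_s).$$

Using the final prices, define
$$\bar\pi_{m,t}=\max_{a\le t}\ \min\big\{\pi_{m,t'}:\ a\le t'\le a+\lfloor(t-a)/2\rfloor\big\}.$$
Let $O_s$ be the set given to $s$ in an optimal schedule. On arrival, $s$ could have replaced each $(m,t)\in O_s$ by the cheapest block of $m$ in $[a_s,a_s+\lfloor(t-a_s)/2\rfloor]$. This keeps the accuracy and at least halves the delay. Hence $\alpha_s\ge u_s(O_s)-\bar\pi(O_s)$.

Fix $m$ and $y\ge0$. If $\bar\pi_{m,t}>y$, then some interval $[a,a+\lfloor(t-a)/2\rfloor]$ lies in a maximal run $[i,i+j-1]$ of slots priced above $y$. This forces $t\in[i,i+2j-1]$. Thus $\bar\pi_{m,\cdot}$ exceeds $y$ in at most twice as many slots as $\pi_{m,\cdot}$ does. Integrating over $y$ gives $\sum_{m,t}\bar\pi_{m,t}\le2P$, and so
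$$\mathsf{OPT}\le\sum_s\alpha_s+2P=\sum_s(3\alpha_s+4d_s)\le4\,\mathcal U.\qquad\Box$$

### 6.4 Proof of Lemma 13

It suffices to obtain error $O(\epsilon V)$ with failure probability $O(\epsilon)$, with absolute implied constants, for $\epsilon\le1/10$. Negative estimates are replaced by $0$. We use four independent batches of $n\ge CN$ samples, where $C$ is large in terms of $\epsilon$.

Our statistics depend on a label vector $X$ only through $XX^\top$. We may therefore assume that every true label is $+1$, so that $X$ has independent coordinates with mean $\mu$.

Let $\Sigma(\mu)$ be $\mu\mu^\top$ with its diagonal set to zero. For a symmetric matrix $B$ with zero diagonal, expanding around $\mu$ gives
$$\mathbb E[X^\top BX]=\langle B,\Sigma(\mu)\rangle,\qquad\operatorname{Var}(X^\top BX)\le4\|B\mu\|^2+2\|B\|_F^2\le5V\|B\|_F^2.\tag{7}$$

**Step 1: choosing an estimator.** Let $A=\sum_m\mu_m$, so that $A\ge V\ge6$, and let $L'=L/\epsilon^2$. Let $g$ be the average of $(\sum_mX_m)^2-M$ over the first batch. Its mean is $A^2-V\in[A^2-A,A^2]$. By (7),
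$$\operatorname{Var}g\le\frac{4MA^2+2M^2}n\le\frac6C\max\{A^2,L'\}^2 .$$
With probability at least $1-\epsilon$, $g$ is within $\epsilon\max\{A^2,L'\}$ of its mean. On this event:

- If $g\ge L'$, then $A^2\ge L'/2$. Hence $A^2\ge L$, $A\ge1/\epsilon$ and $|g-A^2|\le3\epsilon A^2$. We use Step 2.
- If $g<L'$, then $A^2\le2L'$. We use Step 3.

**Step 2: large $A$.** Let $Y$ be the restriction of $(XX^\top-I)\mathbf 1$ to $S$. Its mean $\theta$ has coordinates $\mu_m(A-\mu_m)$, so
$$(1-\epsilon)^2A^2V_S\le\|\theta\|^2\le A^2V_S .$$
For a unit vector $u$, the variable $\langle u,Y\rangle$ has the form in (7) with $\|B\|_F^2\le M$. So the covariance matrix $\Xi$ of $Y$ has operator norm at most $5VM$.

Let $\bar Y,\bar Y'$ be the averages over the second and third batches. Then $\langle\bar Y,\bar Y'\rangle$ has mean $\|\theta\|^2$ and variance
$$\frac{2\theta^\top\Xi\theta}n+\frac{\|\Xi\|_F^2}{n^2}\le\frac{10A^2V^2M}n+\frac{25V^2M^3}{n^2}\le\Big(\frac{10}C+\frac{25}{C^2}\Big)A^4V^2,$$
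where we used $nA^2\ge CM^{3/2}$. By Chebyshev's inequality, $\hat V_S=\langle\bar Y,\bar Y'\rangle/g$ has the required accuracy.

**Step 3: small $A$.** We use a minimum-distance estimator over a net. Let $A_0=\sqrt{2L'}$. Let $\mathcal N$ consist of the vectors in $[0,1]^M$ whose coordinates are multiples of $\epsilon^2/A_0$ and sum to at most $A_0$. Then
$$\log|\mathcal N|\le2\epsilon^{-4}L\log(M+1)=O(\epsilon^{-4}N).$$
Rounding $\mu$ down gives $\nu\in\mathcal N$ with $\|\mu-\nu\|^2\le\epsilon^2A/A_0\le\epsilon^2$. Hence $\|\Sigma(\mu)-\Sigma(\nu)\|_F\le2\epsilon\sqrt V$.

Let $\mathcal B$ consist of all nonzero differences $\Sigma(\nu_1)-\Sigma(\nu_2)$ with $\nu_1,\nu_2\in\mathcal N$, scaled to unit Frobenius norm. Split the fourth batch into $j$ parts of size $\lceil20/\epsilon^2\rceil$. For $B\in\mathcal B$, let $z_B$ be the median over the parts of the average of $X^\top BX$.

By (7), each average is within $\epsilon\sqrt V$ of $\langle B,\Sigma(\mu)\rangle$ with probability at least $3/4$. So the median fails this bound with probability at most $e^{-j/8}$. For large $C$, all the medians satisfy it simultaneously with probability at least $1-\epsilon$.

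Choose $\hat\mu\in\mathcal N$ to minimize $\max_{B\in\mathcal B}|\langle B,\Sigma(\hat\mu)\rangle-z_B|$. The value at $\nu$ is at most $3\epsilon\sqrt V$. Testing with the direction of $\Sigma(\hat\mu)-\Sigma(\nu)$ gives $\|\Sigma(\hat\mu)-\Sigma(\nu)\|_F\le6\epsilon\sqrt V$. Therefore
$$\|\Sigma(\hat\mu)-\Sigma(\mu)\|_F\le8\epsilon\sqrt V .$$

It remains to pass from $\Sigma$ to $\mu$. Put $d=\mu-\hat\mu$ and $u=\mu+\hat\mu$. Then $\mu\mu^\top-\hat\mu\hat\mu^\top=(du^\top+ud^\top)/2$, so
$$\|\Sigma(\hat\mu)-\Sigma(\mu)\|_F^2=\frac{\|d\|^2\|u\|^2+\langle d,u\rangle^2}2-\sum_md_m^2u_m^2\ge\frac{V-5}2\|d\|^2\ge\frac V{12}\|d\|^2 .$$
Here we used $\sum_{i\ne m}u_i^2\ge V-1$, $u_m^2\le4$ and $V\ge6$. Thus $\|d\|\le28\epsilon$, and $\hat V_S=\sum_{m\in S}\hat\mu_m^2$ has error $O(\epsilon V)$. $\Box$

### 6.5 Proof of Lemma 14

We convert an optimal schedule into a schedule for the groups without increasing any delay. By Proposition 5, it suffices to bound the strength lost by each sample. Let $\theta=E/H^2$. Call a group *heavy* if its strength exceeds $\theta$, and *light* otherwise.

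**Heavy groups.** A heavy group $S$ follows the schedule of its strongest member $m$. Let $\zeta_S$ be the contribution of $S$ to $\zeta$. Then
$$2\zeta_S=\mathsf{err}_S^2-\sum_{i\in S}\mathsf{err}_i^2\ge\mathsf{err}_S(\mathsf{err}_S-\mathsf{err}_m).$$
So the other members of all heavy groups have total strength at most $2\zeta/\theta=2H^2\zeta/E$. This bounds the loss of any sample from heavy groups.

**Light groups.** Let their total strength be $E'$, which we may assume is positive. Distribute them into $H$ bundles, always adding to the currently weakest bundle. The bundle strengths differ by at most $\theta$, so each is at least $E'/H-\theta$.

Let $x_{s,t}$ be $H/E'$ times the strength that the optimal schedule gives to $s$ in slot $t$ from members of light groups. All row and column sums of $(x_{s,t})$ are at most $H$. By integrality of network flows, every entry can be rounded to its floor or ceiling so that every row and column sum is also rounded to its floor or ceiling.

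The rounded matrix is a bipartite multigraph between samples and slots, with degrees at most $H$. By König's edge-coloring theorem, it has a proper edge coloring with $H$ colors. For an edge $(s,t)$ of color $i$, give bundle $i$ to $s$ in slot $t$. No bundle is used twice in one slot or twice by one sample. Zero entries stay zero, so no delay grows.

Sample $s$ receives between $\sum_tx_{s,t}-1$ and $H$ bundles. Its loss from light groups is therefore at most $E'/H+H\theta\le2E/H$. $\Box$

### 6.6 Proofs of Theorems 15 and 16

**Proof of Theorem 15:** Choose a genie algorithm $\mathsf G$ with ratio $r'\in(r,1]$. Let $\delta=(r'-r)/(10\eta)$ and $\bar V=2\eta\log(1/\delta)$.

Let $c=c(\rho)$ bound both $F'$ and the Lipschitz constant of $F'$. Since $\mathsf{err}_m=F(\mu_m^2)$, we have $E\le cV$. Choose $H$, and then $\epsilon\le\frac12$, so that $(H^3+1)\epsilon\le\delta$ and
$$\frac{3E}H+\frac{cE^2}{H^3}+2cH^3\epsilon V\le2\delta\qquad\text{whenever }V\le4\bar V.\tag{8}$$
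These choices depend only on $r,\eta,w_{\max},\rho$.

Let $\mathsf{OPT}'$ and $W$ be the optimum and the total weight of the samples arriving after slot $T_L$. Then
$$\mathsf{OPT}\le\mathsf{OPT}'+\eta w_{\max}T_L,\qquad\mathsf{OPT}'\le W\le2\eta\,\mathsf{OPT}'.\tag{9}$$
The last inequality follows by giving the whole crowd to the heaviest arrival of each slot.

Phase I earns nonnegative utility. Call it *successful* if all $H^3+1$ estimates have error at most $\epsilon V$. By Lemma 13, it fails with probability at most $\delta$. We bound the expected utility of Phase II conditionally on Phase I.

*Case I: Phase I fails.* Random assignment earns at least $0$. If $\mathsf G$ is run, its expected utility under the declared strengths is nonnegative, and the true utility differs from that by at most $W$. So Phase II earns at least $-W\ge r'\mathsf{OPT}'-2W$.

*Case II: Phase I succeeds and $\hat V\ge2\bar V$.* Then $V\ge\bar V$. By Proposition 5, Phase II earns at least $(1-\delta)W\ge r'\mathsf{OPT}'-\delta W$.

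*Case III: Phase I succeeds and $\hat V<2\bar V$.* This can happen only if $V\le4\bar V$. Since $|F(x+y)-F(x)-F(y)|\le cxy$ and $\mu_m^2\le\mathsf{err}_m$,
$$\sum_i\big|F(\hat V_{S_i})-\mathsf{err}_{S_i}\big|\le c(H^3\epsilon V+\zeta).$$
For any schedule of the groups, the declared and true utilities differ by at most $W$ times this bound. Apply this to the schedule of $\mathsf G$ and to the best schedule of the groups, and then use Lemma 14. Phase II earns at least
$$r'\mathsf{OPT}'-\Big(\frac{2E}H+\frac{2H^2\zeta}E+2c\zeta+2cH^3\epsilon V\Big)W .$$
The bracket is nonnegative. Since $\mathbb E\zeta\le E^2/(2H^3)$, its unconditional expectation is at most $2\delta$ by (8).

Adding the three cases and using (9),
$$\mathbb E\,\mathcal U\ge r'\mathsf{OPT}'-5\delta W\ge r\,\mathsf{OPT}'\ge r\,\mathsf{OPT}-\eta w_{\max}T_L .$$
The theorem follows since $T_L=O(N)$. $\Box$

**Proof of Theorem 16:** In part 1, the lower bound is Theorem 8. The upper bound $O(N)$ is Theorem 15, and labeling nothing has regret at most $\eta w_{\max}T$.

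For part 2, note that when $w_{\max}=1$ and $T\le\kappa N$, the input of Theorem 8 has weights in $[2^{-J},1]\subseteq[1/\eta,1]$. Together with Proposition 12, this settles the case $T/N\to0$.

Finally, weights in $[1/\eta,1]$ give $\mathsf{OPT}\ge T/(2\eta)$, and $r^*=1$ by Theorem 11. By Theorem 15, the ratio $r-O(N/T)$ is then attainable for every $r<1$. $\Box$
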